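# A Short Proof of the Critical Item Theorem for the Capacitated Subtree of a Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacitated subtree of a tree problem (CSTP) asks for a most profitable rooted subtree whose total demand fits a capacity. Suppose that profits and demands are non-negative and that the whole tree does not fit. Cho and Kim showed that deleting branches of smallest profit-to-demand ratio until the tree fits, and then restoring a fraction of the last branch, solves the linear programming relaxation. They also showed that the last ratio solves the Lagrangian dual. We prove this theorem by a single induction whose step is a chain of three inequalities. No integrality theorem, duality theorem or dynamic program is needed. Profits of arbitrary sign are also covered, provided that the usual preprocessing is applied first and leaves a tree that does not fit.

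## 1. Introduction

Consider a rooted tree in which node $j$ has a profit $c_j$ and a demand $d_j\ge 0$, and let $H\ge 0$ be a capacity. In the capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, one selects a rooted subtree of largest profit among those of demand at most $H$.

The problem arises in local access network design, where a concentrator can serve a subscriber only if it also serves those in between (see Cho and Kim [3]). It contains the 0-1 knapsack problem. Pseudopolynomial algorithms were given by Johnson and Niemi [9] and by Cho and Shaw [4].

For the 0-1 knapsack problem, the linear programming (LP) relaxation is solved by locating one *critical item* (see Dantzig [6]). The main theorem of Cho and Kim [3, Theorem 2] extends this to CSTP and supplies the bound for their branch-and-bound method (see also Shaw and Cho [12]). Their proof has three parts:

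i) The uncapacitated problem is shown to have the integrality property, using network flows and total dual integrality.

ii) The Lagrangian relaxation is evaluated at the critical ratio by matching a bottom-up dynamic program with the whole sequence of deleted branches. This uses the monotonicity of the deleted ratios, which is stated without proof.

iii) The two results are joined by Lagrangian duality.

The deletion rule is older than [3]. It is essentially the weakest-link pruning of Breiman *et al* [1], also treated by Ripley [11] and generalized by Chou *et al* [5]. Those analyses work through bottom-up recursions or the convex hull of the subtrees. They compare subtrees only with other subtrees, so an integrality argument must be added to reach the LP relaxation. For general precedence constraints, Chicoisne *et al* [2] obtain the LP optimum from two nested maximum closures, and Dose *et al* [7] characterize it by a sequence of groups of items ordered by ratio. (Our account of [7] rests on its abstract.)

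In this paper we maintain one invariant: *the current tree maximizes the Lagrangian at the current ratio, even among fractional solutions*. To carry it through a deletion, we take any competitor and raise it to 1 on the current tree. By the choice of the new ratio, this does not lower its value. The raised competitor has at least the demand of the current tree and did not beat that tree at the old ratio, so it cannot beat it at a higher one.

This step replaces both i) and ii), and it gives the monotonicity of the ratios along the way. Branches deleted earlier are never examined again. Comparing a solution with its join with another is a standard device of parametric lattice optimization (see Topkis [13]), and unions of subtrees are used in [5]. The closing argument is the Lagrange multiplier principle of Everett [8]. Our contribution is only the short proof that results from applying these devices directly to fractional solutions, one deletion at a time.

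Section 2 fixes the notation. Section 3 gives the base of the induction, which is immediate for non-negative profits. Section 4 proves the theorem, Section 5 gives an example, and Section 6 concludes.

## 2. Problem Formulation

Let the tree have node set $V=\{0,1,\dots,n\}$ and root $0$. Write $p_j$ for the parent of $j\neq 0$ and $P[0,j]$ for the path from $0$ to $j$. The data $c,d,H$ are real, with $d\ge0$ and $H\ge0$. For $A\subseteq V$, let $\mathbf 1_A$ be its indicator vector, and put $c(A)=c\cdot \mathbf 1_A$ and $d(A)=d\cdot \mathbf 1_A$.

A *rooted subtree* is a set $S\subseteq V$, possibly empty, that contains the parent of each of its non-root nodes. For $i\in S$, the *branch* $S(i)$ consists of $i$ and its descendants in $S$. Deleting a branch leaves a rooted subtree. Let

$$X=\{x\in[0,1]^V \mid x_{p_j}\ge x_j,\ j=1,\dots,n\}.$$

The 0-1 points of $X$ are the indicator vectors of the rooted subtrees. The problem and its LP relaxation are

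$$(CSTP)\qquad \max\{c\cdot x\mid d\cdot x\le H,\ x\in X\cap\{0,1\}^V\},$$

$$(\overline{CSTP})\qquad \max\{c\cdot x\mid d\cdot x\le H,\ x\in X\}.$$

## 3. Uncapacitated Subtree of a Tree Problem

The deletions start from a rooted subtree $V_0$ that is optimal when the capacity is ignored:

$$c\cdot x\le c(V_0)\quad\text{for all }x\in X. \tag{3.1}$$

The theorem in [3] is stated under the assumption $c\ge0$. In that case $V_0=V$ satisfies (3.1), and **the reader may go directly to Section 4**.

For profits of arbitrary sign, Cho and Kim first apply the following preprocessing.

**Algorithm 1.** From the leaves upward, compute $g_j=\max\{0,\ c_j+\sum_{k:\,p_k=j}g_k\}$. Return $V_0=\{j\mid g_i>0\text{ for all }i\in P[0,j]\}$.

Negative profits can survive this step, as with a root of profit $-1$ and a child of profit $2$. However, we need only (3.1). Its verification is standard (see Magnanti and Wolsey [10]) and is included for completeness.

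**Lemma 1.** *The output of Algorithm 1 satisfies (3.1).*

**Proof:** Let $x\in X$. Multiplying $c_j\le g_j-\sum_{k:\,p_k=j}g_k$ by $x_j$ and summing gives

$$c\cdot x\ \le\ g_0x_0-\sum_{k=1}^n g_k(x_{p_k}-x_k)\ \le\ g_0 .$$

For $x=\mathbf 1_{V_0}$, the first inequality is tight because $g_j>0$ on $V_0$. The second is tight because $g_k=0$ whenever $k\notin V_0$ is the root or has its parent in $V_0$. □

## 4. Critical Item and Upper Bound

Fix a rooted subtree $V_0$ satisfying (3.1). If $d(V_0)\le H$, it already solves both problems, so assume $d(V_0)>H$.

The *ratio* of a branch $B$ with $d(B)>0$ is $c(B)/d(B)$. A branch of zero demand has no ratio and is never selected.

**Definition 1** (Cho and Kim [3]). For $t=1,2,\dots$, select a branch $B_t$ of $V_{t-1}$ of smallest ratio $\rho_t$, breaking ties arbitrarily, and put $V_t=V_{t-1}\setminus B_t$. Stop at the first index $s$ with $d(V_s)\le H$. The top node $i_s$ of $B_s$ is the *critical item*.

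While $d(V_{t-1})>H\ge0$, the set $V_{t-1}$ is itself a branch of positive demand, so a selection is possible. Each step removes a node, so $s\le n+1$. The number $\rho_s$ is written $\bar r_{i_s}$ in [3].

The Lagrangian and the value of the Lagrangian relaxation are

$$L(x,\lambda)=(c-\lambda d)\cdot x+\lambda H,\qquad f(\lambda)=\max\{L(x,\lambda)\mid x\in X\cap\{0,1\}^V\}.$$

The Lagrangian dual is $\min_{\lambda\ge0}f(\lambda)$. Call a rooted subtree $S$ *$\lambda$-optimal* if $\mathbf 1_S$ maximizes $L(\cdot,\lambda)$ over all of $X$, that is, if

$$(c-\lambda d)\cdot(x-\mathbf 1_S)\le0\quad\text{for all }x\in X.$$

Thus (3.1) says that $V_0$ is $0$-optimal.

**Lemma 2.** *Let $S$ be $\lambda$-optimal with $d(S)>0$, and let $B$ be a branch of $S$ of smallest ratio $\rho$. Then $\rho\ge\lambda$, and both $S$ and $S\setminus B$ are $\rho$-optimal.*

**Proof:** Comparing $S$ with $S\setminus S(i)$ gives $c(S(i))\ge\lambda\, d(S(i))$ for every $i\in S$. Hence $\rho\ge\lambda$, and branches of zero demand have non-negative profit. With the minimality of $\rho$, this yields

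$$(c-\rho d)\cdot\mathbf 1_{S(i)}\ge0\quad\text{for all } i\in S. \tag{4.1}$$

Given $x\in X$, let $z$ equal $1$ on $S$ and agree with $x$ elsewhere. Then $z\in X$, because $S$ is a rooted subtree. With the convention $x_{p_0}=1$,

$$z-x=\sum_{i\in S}(x_{p_i}-x_i)\,\mathbf 1_{S(i)}, \tag{4.2}$$

since at $j\in S$ the sum telescopes along $P[0,j]$ to $1-x_j$, and outside $S$ both sides vanish. The coefficients in (4.2) are non-negative. Therefore

$$(c-\rho d)\cdot(x-\mathbf 1_S)\ \le\ (c-\rho d)\cdot(z-\mathbf 1_S)\ \le\ (c-\lambda d)\cdot(z-\mathbf 1_S)\ \le\ 0 .$$

The first inequality follows from (4.1) and (4.2). The second holds because $\rho\ge\lambda$, $d\ge0$ and $z\ge\mathbf 1_S$. The third is the $\lambda$-optimality of $S$. Thus $S$ is $\rho$-optimal, and so is $S\setminus B$, because $c(B)-\rho\, d(B)=0$. □

**Theorem 1** (Cho and Kim [3, Theorem 2]). *Let $d\ge0$ and $H\ge0$. Let $V_0$ be a rooted subtree satisfying (3.1), such as $V$ when $c\ge0$ or the output of Algorithm 1 for any $c$, and suppose that $d(V_0)>H$. With the notation of Definition 1, put*

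$$\mu=\frac{H-d(V_s)}{d(B_s)},\qquad 
x_j^*=\begin{cases}1&\text{if } j\in V_s,\\ \mu&\text{if } j\in B_s,\\ 0&\text{otherwise.}\end{cases}$$

*Then $x^*$ is an optimal solution of $(\overline{CSTP})$, the ratio $\rho_s$ is non-negative, and*

$$\min_{\lambda\ge0}f(\lambda)=f(\rho_s)=c\cdot x^*=c(V_s)+\rho_s\,(H-d(V_s)).$$

**Proof:** Since $d(V_s)\le H<d(V_{s-1})$, we have $0\le\mu<1$. Hence

$$x^*=(1-\mu)\mathbf 1_{V_s}+\mu\,\mathbf 1_{V_{s-1}} \tag{4.3}$$

lies in $X$. By the choice of $\mu$, we have $d\cdot x^*=H$ and $c\cdot x^*=c(V_s)+\rho_s(H-d(V_s))$.

Start from the $0$-optimal tree $V_0$ and apply Lemma 2 to each of the $s$ deletions. This shows that $\rho_s\ge0$ and that $V_{s-1}$ and $V_s$ are both $\rho_s$-optimal. So the maximum of $L(\cdot,\rho_s)$ over $X$ is attained at both 0-1 points in (4.3). It therefore equals $f(\rho_s)$ and is also attained at $x^*$.

Consequently, for every feasible solution $x$ of $(\overline{CSTP})$ and every $\lambda\ge0$,

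$$c\cdot x\ \le\ L(x,\rho_s)\ \le\ f(\rho_s)\ =\ L(x^*,\rho_s)\ =\ c\cdot x^*\ =\ L(x^*,\lambda)\ \le\ f(\lambda).$$

The last inequality holds because, by (4.3), $x^*$ is a convex combination of 0-1 points of $X$. The chain proves the optimality of both $x^*$ and $\rho_s$. □

**Corollary 1.** *Under the assumptions of Theorem 1, if the profits are integers, then $\lfloor f(\rho_s)\rfloor$ bounds the optimal value of CSTP from above. Given $V_0$, this bound and the critical item can be computed in $O(n^2)$ arithmetic operations.*

**Proof:** The optimal value of CSTP is an integer not exceeding that of its relaxation. There are at most $n+1$ deletions, and before each of them one bottom-up pass computes all branch ratios in $O(n)$ operations. □

Algorithm 1, when it is needed, adds only $O(n)$ operations.

## 5. Example

Let $p_1=p_2=0$ and $p_3=p_4=1$, with $c=(6,1,9,2,7)$, $d=(1,2,3,2,2)$ and $H=6$. Starting from $V_0=V$, the deletions are as follows.

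| $t$ | ratios at nodes $0,1,2,3,4$ | $B_t$ | $\rho_t$ | $d(V_t)$ |
|---|---|---|---|---|
| 1 | $5/2,\ 5/3,\ 3,\ 1,\ 7/2$ | $\{3\}$ | 1 | 8 |
| 2 | $23/8,\ 2,\ 3,\ -,\ 7/2$ | $\{1,4\}$ | 2 | 4 |

Node 1 is the critical item and $\mu=1/2$. Theorem 1 gives $x^*=(1,\tfrac12,1,0,\tfrac12)$ and $c\cdot x^*=f(2)=19$.

Two points about the wording of [3, Theorem 2] should be noted. First, the cases defining $x^*$ there overlap at nodes such as node 3, which descend from the critical item but were deleted earlier. Such nodes must receive $0$, as in Theorem 1, since giving node 3 the value $\mu$ would raise the demand to $7>H$.

Second, the phrase "the optimal solution" there cannot be read as asserting uniqueness. For a root with two leaves, $c=(2,1,1)$, $d=(1,1,1)$ and $H=2$, both $(1,1,0)$ and $(1,0,1)$ solve the relaxation.

## 6. Conclusions

The critical item theorem rests on one fact: a subtree that is optimal at some multiplier remains optimal when the multiplier rises to its smallest branch ratio. Because Lemma 2 proves this against fractional competitors, the LP relaxation and the Lagrangian dual are solved together. Ties and zero demands are covered by the same argument, and negative profits affect only the starting tree.

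## References

[1] Breiman, L., J.H. Friedman, R.A. Olshen, and C.J. Stone, ***Classification and Regression Trees***, Wadsworth, Belmont, 1984.

[2] Chicoisne, R., D. Espinoza, M. Goycoolea, E. Moreno, and E. Rubio, "A New Algorithm for the Open-Pit Mine Production Scheduling Problem," ***Operations Research***, vol. 60 (2012), pp. 517-528.

[3] Cho, G. and S.-L. Kim, "A Branch and Bound Algorithm for Solving a Capacitated Subtree of a Tree Problem in Local Access Telecommunication Networks," ***Journal of the Korean OR/MS Society***, vol. 22, no. 3 (1997).

[4] Cho, G. and D.X. Shaw, "A Depth-First Dynamic Programming Algorithm for the Tree Knapsack Problem," ***INFORMS Journal on Computing***, vol. 9 (1997), pp. 431-438.

[5] Chou, P.A., T. Lookabaugh, and R.M. Gray, "Optimal Pruning with Applications to Tree-Structured Source Coding and Modeling," ***IEEE Transactions on Information Theory***, vol. 35 (1989), pp. 299-315.

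[6] Dantzig, G.B., "Discrete-Variable Extremum Problems," ***Operations Research***, vol. 5 (1957), pp. 266-288.

[7] Dose, V., F. Furini, and M. Locatelli, "Optimal Macroitem Sequences in the Precedence Constrained Knapsack Problem," arXiv:2606.22018, 2026.

[8] Everett, H., "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," ***Operations Research***, vol. 11 (1963), pp. 399-417.

[9] Johnson, D.S. and K.A. Niemi, "On Knapsacks, Partitions, and a New Dynamic Programming Technique for Trees," ***Mathematics of Operations Research***, vol. 8 (1983), pp. 1-14.

[10] Magnanti, T.L. and L.A. Wolsey, "Optimal Trees," ***Handbooks in Operations Research and Management Science***, vol. 7, North-Holland, 1995.

[11] Ripley, B.D., ***Pattern Recognition and Neural Networks***, Cambridge University Press, Cambridge, 1996.

[12] Shaw, D.X. and G. Cho, "The Critical-Item, Upper Bounds, and a Branch-and-Bound Algorithm for the Tree Knapsack Problem," ***Networks***, vol. 31 (1998), pp. 205-216.

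[13] Topkis, D.M., "Minimizing a Submodular Function on a Lattice," ***Operations Research***, vol. 26 (1978), pp. 305-321.
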